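\documentclass[12pt]{amsart}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Jordan blocks and divergence times]{Jordan blocks and the identifiability of divergence times in rates--across--sites models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evans and Warnow showed that a divergence time in the Neyman model can be unidentifiable when the distribution of rates across sites is unknown. We ask which finite-state substitution processes escape this problem. The tree topology and the root states are taken as known. With a known rate matrix, gamma distributed true rates and no clock constraint, generic relative edge-lengths are identifiable against all competing rate distributions if and only if the rate matrix is {\em not diagonalizable}. For an irreducible, non-diagonalizable matrix on at most four states, all relative edge-lengths, including clock-like ones, are identifiable under every rate distribution not concentrated at zero, even if the matrix is unknown. There are such matrices arbitrarily close to the Jukes--Cantor matrix. An example with thirty states shows that the result for clock-like trees does not extend to all state spaces.
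\end{abstract}

\maketitle

\section{Introduction}

Statistical methods for dating a phylogeny treat each character as a Markov chain running down a tree. In a {\em rates--across--sites} model the characters share a rate matrix $Q$, and each multiplies it by its own scale factor. The scale factors are usually taken to be independent draws from a distribution $\mu$, most often a gamma distribution \cite{Yan93,Fel04}. Relative divergence times can be estimated consistently only if they are identifiable, that is, determined by the distribution of the data.

Much is known when $\mu$ is confined to a small family. Allman, An\'e and Rhodes \cite{AAR08} proved that the General Time-Reversible model with gamma rates is identifiable for generic parameters, and for all parameters when there are four states. Wu and Susko \cite{WS10} studied identification from pairs of taxa, and Chai and Housworth \cite{CH11} added invariable sites.

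When $\mu$ is unrestricted the known results are mostly negative. Steel, Sz\'ekely and Hendy \cite{SSH94} showed that all topologies can produce the same data under the Neyman two-state model. Evans and Warnow \cite{EW04} took a clock-like tree with three taxa and a known root state, and showed that its one unknown edge-length is unidentifiable for scale distributions arbitrarily close to any gamma. On the positive side, Mossel and Roch \cite{MR13} identified the topology of sufficiently large trees, under bounds on the edge-lengths and on the mass of $\mu$ near zero.

Evans and Warnow point out that their example carries over to richer substitution models. This raises the question we consider here: {\em is there any finite-state substitution process for which edge-lengths are identifiable with $\mu$ unrestricted, and if so, which?} The data have finitely many degrees of freedom and $\mu$ has infinitely many, so one might expect that there is none.

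There are such processes. Call $Q$ {\em defective} if it is not diagonalizable over $\bC$. Suppose that the topology and the root state of each character are known, and that every state occurs at the root. We prove three results.

First, for known $Q$, gamma distributed true rates and no clock constraint, generic edge-lengths are identifiable up to scale exactly when $Q$ is defective (Theorem~\ref{thm:dichotomy}). If the defective eigenvalue is real, the true rates may have any distribution not concentrated at zero. If $Q$ is irreducible, the root may instead be stationary and unobserved.

Second, if $Q$ is irreducible and defective and there are at most four states, then {\em all} edge-lengths are identifiable up to scale, under {\em every} such distribution, even if $Q$ is unknown (Theorem~\ref{thm:clock}). Diagonalizable matrices fail for generic clock-like edge-lengths as well, so this settles the question on the tree of \cite{EW04} for irreducible nucleotide models. When $Q$ is known, the proof also gives explicit estimators, which remain consistent for deterministic scale factors under a mild condition.

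Third, there is an irreducible defective matrix on thirty states for which the divergence time in the tree of \cite{EW04} is generically unidentifiable (Theorem~\ref{thm:counter}). Thus the second result needs some restriction on $Q$.

We know of no earlier irreducible finite-state model in which generic edge-lengths on a fixed tree were shown to be identifiable with $\mu$ unrestricted. Defective matrices are special: they form a null set, and none is reversible with respect to a positive distribution. However, they include arbitrarily small perturbations of the Jukes--Cantor matrix.

Our positive results rest on linear equations that hold at every rate, and hence for every mixture of rates. Lake \cite{Lak87} used such equations to infer topologies. The difference here is that the coefficients depend on the edge-lengths. Removing a nuisance distribution in this way is what Bonhomme \cite{Bon12} calls functional differencing, and our dichotomy is analogous to Chamberlain's theorem on the special role of the logit model for binary panel data \cite{Cha10}. The negative results use a perturbation of the mixing distribution of the kind found in \cite{Cha10}. Testing the data against eigenvectors of $Q$ is a standard device, used for example in \cite{AAR08}.

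Section~\ref{sec:basics} fixes notation and Section~\ref{sec:example} gives an explicit example. The three theorems are proved in Sections~\ref{sec:dichotomy}--\ref{sec:counter}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Basics}\label{sec:basics}

Let $Q$ be a rate matrix on a finite set $S$, and put $P_u=\exp(uQ)$. Functions on $S$ are column vectors and are multiplied pointwise. Row vectors act on them as linear functionals. If $Q$ is irreducible, $\pi$ denotes its stationary distribution.

Let $T$ be a finite tree with root $v$, in which the root and every other non-leaf vertex have at least two children. Let $t$ be a vector of positive edge-lengths, and write $D(u)$ for the distance from $v$ to a vertex $u$. We call $t$ {\em clock-like} if $D$ is constant on the leaves. The {\em Evans--Warnow tree} has leaves $x,y,z$ and one further vertex $w$. Its edges $(w,x)$ and $(w,y)$ have length $1$, the edge $(v,w)$ has length $\sigma$, and $(v,z)$ has length $1+\sigma$.

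A {\em scale distribution} is a probability measure $\mu$ on $[0,\infty)$ other than the point mass at $0$. A character draws a rate $r$ from $\mu$, independently of its root state, and has transition matrix $P_{rt_e}$ on the edge $e$. Let $p_s(\omega;t)$ be the probability of the leaf pattern $\omega$ when the root state is $s$ and $r=1$. By the {\em data} we mean the array
\[
\int p_s(\omega;rt)\,\mu(dr),
\]
indexed by all $s$ and $\omega$. The edge-lengths are {\em identifiable at} $(t,\mu)$ if every pair $(t',\mu')$ with the same data has $t'$ proportional to $t$. Here $\mu'$ ranges over all scale distributions. The overall scale can never be recovered, because it can be absorbed into $\mu$.

Write $\bE_s$ for expectation given the root state $s$, and $\bE_\ell=\sum_s\ell(s)\bE_s$ for a row vector $\ell$. Capital letters denote the states at the corresponding vertices. For two leaves $x,y$ with most recent common ancestor $w$, we always put
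\[
a=D(w),\qquad b=D(x)-D(w),\qquad c=D(y)-D(w).
\]
The Markov property gives
\begin{equation}\label{eq:tripod}
\bE_\ell[f(X)g(Y)\mid r]=\ell P_{ra}\bigl(P_{rb}f\cdot P_{rc}g\bigr).
\end{equation}

The matrix $Q$ is defective exactly when it has a {\em Jordan chain}, that is, functions $f_0\ne0$ and $f_1$ with $Qf_0=-\lambda f_0$ and $Qf_1=-\lambda f_1+f_0$. We then call $-\lambda$ a {\em defective eigenvalue}, and
\begin{equation}\label{eq:chain}
P_uf_0=e^{-\lambda u}f_0,\qquad P_uf_1=e^{-\lambda u}(f_1+uf_0).
\end{equation}
Since $P_u$ is bounded, $\operatorname{Re}\lambda>0$. When $\lambda$ is real we take the chain to be real. The {\em nilpotent part} at $-\lambda$ is $N=(Q+\lambda I)\Pi$, where $\Pi$ is the spectral projection onto the generalized eigenspace. On that space $P_u=e^{-\lambda u}e^{uN}$.

Finally, put $M(\zeta)=\int re^{-r\zeta}\mu(dr)$, which is finite and positive for real $\zeta>0$. Call $\mu$ {\em regular} if $M(\zeta)\ne0$ whenever $\operatorname{Re}\zeta>0$. The law of a finite sum of independent gamma variables is regular. Indeed, its Laplace transform is $\phi(\zeta)=\prod_i(1+d_i\zeta)^{-c_i}$, so
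\[
M(\zeta)=\phi(\zeta)\sum_i\frac{c_id_i}{1+d_i\zeta},
\]
and each summand has positive real part. This covers the distributions used in \cite{EW04}.

\section{The example}\label{sec:example}

Encode the four nucleotides as pairs $s=(s_1,s_2)\in\{-1,1\}^2$. For $0<\varepsilon<1$ let
\[
Q(s,s')=\tfrac14(1+\varepsilon s_1s_2')-\one\{s=s'\}.
\]
This is an irreducible rate matrix with uniform $\pi$, and $\varepsilon=0$ would give the Jukes--Cantor matrix. The functions $\chi_1=s_1$, $\chi_2=s_2$ and $\chi_3=s_1s_2$ are orthonormal with mean zero under $\pi$, and the product of any two of them is the third. They satisfy
\[
P_u\chi_1=e^{-u}\chi_1,\qquad P_u\chi_2=e^{-u}(\chi_2+\varepsilon u\chi_1),\qquad P_u\chi_3=e^{-u}\chi_3.
\]
For any two leaves of any tree, \eqref{eq:tripod} therefore gives
\[
\begin{split}
\bE_\pi[\chi_1(V)\chi_1(X)\chi_3(Y)]&=\varepsilon a\,M(a+b+c),\\
\bE_\pi[\chi_2(V)\chi_2(X)\chi_3(Y)]&=\varepsilon b\,M(a+b+c),\\
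\bE_\pi[\chi_2(V)\chi_3(X)\chi_2(Y)]&=\varepsilon c\,M(a+b+c).
\end{split}
\]
The scale distribution enters only through a common positive factor, so the data determine $a:b:c$ for every pair of leaves. They thus determine, up to one constant, the depths of all leaves and of all their most recent common ancestors. This recovers the rooted topology as well as the relative edge-lengths.

On the Evans--Warnow tree a stationary root need not even be observed. The same calculation gives
\[
\begin{split}
\bE_\pi[\chi_1(X)\chi_3(Y)\chi_1(Z)]&=\varepsilon\sigma M(3+2\sigma),\\
\bE_\pi[\chi_2(X)\chi_2(Y)\chi_3(Z)]&=2\varepsilon M(3+2\sigma).
\end{split}
\]
So $\sigma$ is twice the ratio of these two moments, whatever $\mu$ may be.

\bigskip\noindent
{\bf Remark.} The simplest defective matrix is that of the counter $0\to1\to2$ with both rates equal to $1$. Started from $0$ on the Evans--Warnow tree, it gives the patterns $(0,0,1)$ and $(1,0,0)$ probabilities in the ratio $1+\sigma$. This is the classical fact that a common rate cancels from Poisson counts once their total is given. An irreducible character never reveals how many substitutions have occurred, but the example shows that the cancellation can survive.

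\section{The dichotomy}\label{sec:dichotomy}

Fix $T$, and let $\cC$ be either the cone of all edge-length vectors or the cone of clock-like ones.

\begin{theorem}\label{thm:dichotomy}
Let $Q$ be any rate matrix on a finite set.

{\rm(a)} Suppose that $Q$ is diagonalizable. Then the following holds for every $t\in\cC$ outside finitely many proper subspaces of the span of $\cC$, and every gamma distribution $\mu$. For each $t'\in\cC$ close enough to $t$, there is a $\mu'$ with a smooth unimodal density and moments of all orders such that $(t',\mu')$ and $(t,\mu)$ give the same data.

{\rm(b)} Suppose that $Q$ is defective, and that $\mu$ is regular or some defective eigenvalue is real. Suppose also that each non-leaf vertex other than the root has two leaves of different depths below it. Then the edge-lengths are identifiable at $(t,\mu)$. If $Q$ is irreducible, the distributions of pairs of leaves under a stationary, unobserved root suffice.
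\end{theorem}

For part (a), let $\cW$ be the real span of the functions $t\mapsto p_s(\omega;t)$ on $\cC$. It is finite dimensional, contains the constants, and consists of bounded analytic functions. We first show that, for any $Q$, the conclusion of (a) holds at $t$ provided that
\begin{equation}\label{eq:ray}
\text{no non-zero member of $\cW$ vanishes on the ray $\{rt:r>0\}$.}
\end{equation}

Let $F_1,\dots,F_m$ be a basis of $\cW$. Let $\psi\ge0$ be a non-zero smooth function supported in a compact subinterval of $(0,\infty)$ on which the gamma density has negative derivative. We look for $\mu'$ of the form
\[
\mu'(dr)=\mu(dr)+\psi(r)\sum_jc_jF_j(rt)\,dr.
\]
The data agree if, for each $i$,
\[
\sum_jc_j\int\psi(r)F_i(rt')F_j(rt)\,dr=\int\bigl(F_i(rt)-F_i(rt')\bigr)\,\mu(dr).
\]
At $t'=t$ the matrix of this system is a Gram matrix, and it is non-singular by \eqref{eq:ray} and analyticity. The right side tends to $0$ as $t'\to t$. Hence the system has a solution for $t'$ near $t$, and the solution tends to $0$. For small $c_j$ the density of $\mu'$ is positive and unimodal. Its total mass is $1$, because $\cW$ contains the constants. It differs from the gamma density only on a compact set, so it has all moments.

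Now let $Q$ be diagonalizable. Expanding each transition matrix spectrally shows that every member of $\cW$ is a combination, with constant coefficients, of functions $e^{-L(t)}$. Here $L$ ranges over a fixed finite set of distinct complex-valued linear forms on the span of $\cC$. Outside finitely many proper subspaces the numbers $L(t)$ are distinct. The functions $r\mapsto e^{-rL(t)}$ are then linearly independent, and \eqref{eq:ray} holds. This proves (a).

For part (b), take a Jordan chain $f_0,f_1$, with real $\lambda$ if possible. We need a probability vector $\nu$ and a number $\gamma\ge0$ such that $\nu(|f_0|^2)>0$ and
\begin{equation}\label{eq:nu}
\nu P_ug=e^{-\gamma u}\nu(g)\quad\text{whenever $g$ vanishes off the support of $f_0$.}
\end{equation}
If $Q$ is irreducible, take $\nu=\pi$ and $\gamma=0$. In general, among the communicating classes that meet the support of $f_0$, choose a class $K$ from which none of the others can be reached. By the Perron--Frobenius theorem, the restriction $Q_K$ has a positive left eigenvector $\nu$ of mass $1$, with an eigenvalue $-\gamma\le0$. Extend $\nu$ by zero. A chain that leaves $K$ never again visits $K$ or the support of $f_0$, so \eqref{eq:nu} holds.

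Rescale the Jordan chain and add a multiple of $f_0$ to $f_1$, so that
\begin{equation}\label{eq:normal}
\nu(|f_0|^2)=1,\qquad\nu(f_1\bar f_0)=0.
\end{equation}
For two leaves put $\zeta=\gamma a+\lambda b+\bar\lambda c$. Then \eqref{eq:tripod}, \eqref{eq:chain} and \eqref{eq:nu} give
\begin{equation}\label{eq:pair}
\bE_\nu[f_1(X)\bar f_0(Y)\mid r]=rb\,e^{-r\zeta},\qquad
\bE_\nu[f_0(X)\bar f_1(Y)\mid r]=rc\,e^{-r\zeta}.
\end{equation}
The data therefore determine $bM(\zeta)$ and $cM(\zeta)$, and these are non-zero by hypothesis. The same identities hold for a competitor $(t',\mu')$, so $b'/c'=b/c$ for every pair of leaves.

For leaves separated by the root this says that $D'(x)/D(x)=D'(y)/D(y)$. Such pairs form a connected graph on the leaves, so after rescaling $t'$ we have $D'=D$ on all leaves. Let $w\ne v$ be a non-leaf vertex. The pairs with most recent common ancestor $w$ form a connected graph on the leaves below $w$, so one of them has $D(x)\ne D(y)$. For that pair,
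\[
\frac{D(x)-D'(w)}{D(y)-D'(w)}=\frac{D(x)-D(w)}{D(y)-D(w)}
\]
forces $D'(w)=D(w)$. This proves (b).

\section{The clock}\label{sec:clock}

On a clock-like tree $b=c$ for every pair, so the ratios in \eqref{eq:pair} carry no information. We now use the known root state to find other ratios.

\begin{theorem}\label{thm:clock}
Let $Q$ be irreducible and defective, and let $T$, $t$ and the scale distribution $\mu$ be arbitrary.

{\rm(a)} If the nilpotent part at some real eigenvalue has no zero row, then the edge-lengths are identifiable at $(t,\mu)$.

{\rm(b)} If $|S|\le4$, then the edge-lengths are identifiable at $(t,\mu)$. Moreover, if $(t',\mu')$ gives the same data on $T$ under any rate matrix $Q'$ on $S$, then $t'$ is proportional to $t$.
\end{theorem}

In case (b) there are at most three non-zero eigenvalues, counted with multiplicity, and one is repeated. Hence all eigenvalues are real and exactly one is defective. In either case, then, we have a real defective eigenvalue $-\lambda$ with nilpotent part $N$. Take a real Jordan chain satisfying \eqref{eq:normal} with $\nu=\pi$. By \eqref{eq:pair}, the data determine every ratio $b/c$, and the leaf depths up to a common factor. It remains to find $D(w)$ for a non-leaf vertex $w\ne v$.

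Choose leaves $x,y$ with most recent common ancestor $w$, and a leaf $z$ separated from them by the root. Put $d=D(z)$. It is enough to determine either $b/d$ or $a/b$. Let $U$ be the set of states indexing the non-zero rows of $N$, and let
\[
H_U=\{g:\ g=0\text{ off }U,\ \pi(g)=0\}.
\]
This space has dimension $|U|-1$. It contains the range of $N$, because $\pi N=0$.

\medskip
{\em Suppose first that $H_U$ is invariant under $Q$.} For $s\in U$, choose a generalized eigenvector $g'$ for $-\lambda$ with $Ng'(s)\ne0$, and let $j$ be maximal with $N^jg'(s)\ne0$. Then $g=N^{j-1}g'/N^jg'(s)$ satisfies $Ng(s)=1$ and $N^ig(s)=0$ for $i\ge2$. The functions $h_s=Ng$ and $k_s=g-g(s)Ng$ therefore satisfy
\begin{equation}\label{eq:outgroup}
P_uh_s(s)=e^{-\lambda u},\qquad P_uk_s(s)=ue^{-\lambda u}.
\end{equation}

Let $\pi_U$ equal $\pi$ on $U$ and $0$ elsewhere. Since $f_0=Nf_1$ vanishes off $U$, \eqref{eq:normal} gives $f_0f_1\in H_U$. By invariance, $\pi_UP_u(f_0f_1)=0$ for all $u$. Given $r$ and the root state, $Z$ is independent of $(X,Y)$. Hence
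\[
\begin{split}
\sum_{s\in U}\pi(s)\,\bE_s[f_1(X)f_0(Y)h_s(Z)\mid r]&=rb\,R(r),\\
\sum_{s\in U}\pi(s)\,\bE_s[f_0(X)f_0(Y)k_s(Z)\mid r]&=rd\,R(r),
\end{split}
\]
where $R(r)=e^{-\lambda r(b+c+d)}\,\pi_UP_{ra}(f_0^2)>0$. Integrating over $r$ and dividing gives $b/d$.

The space $H_U$ is invariant if $U=S$, for then it is the kernel of $\pi$. This proves (a). It is also invariant if $N$ has rank $|U|-1$, for then it is the range of $N$. When $|S|\le4$, only one possibility is left.

\medskip
{\em Suppose that $|S|=4$, $|U|=3$ and $N$ has rank one.} Then $U$ is the support of $f_0$. Complete $f_0,f_1$ to a basis using eigenvectors, one of them constant. Let $\ell_0$ and $\ell_1$ be the functionals that give the coefficients of $f_1$ and of $f_0$, respectively. They satisfy
\[
\ell_0P_u=e^{-\lambda u}\ell_0,\qquad\ell_1P_u=e^{-\lambda u}(\ell_1+u\ell_0).
\]
The entries of $\ell_0$ sum to zero, so at least two are non-zero, and one of these lies in $U$. The functional $g\mapsto\ell_0(f_0g)$ is therefore non-zero. Write $G(\ell,f,g)=\bE_\ell[f(X)g(Y)]$.

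Assume that $\kappa=\ell_0(f_0g)\ne0$ for some eigenvector $g$, with eigenvalue $-\beta$. Put $m_j=\int r^je^{-r(\lambda a+\lambda b+\beta c)}\mu(dr)>0$. By \eqref{eq:tripod},
\[
\begin{split}
G(\ell_0,f_0,g)&=\kappa m_0,\\
G(\ell_1,f_0,g)&=\ell_1(f_0g)\,m_0+\kappa a\,m_1,\\
G(\ell_0,f_1,g)&=\ell_0(f_1g)\,m_0+\kappa b\,m_1.
\end{split}
\]
These determine $m_0$, $am_1$ and $bm_1$, and hence $a/b$.

If there is no such eigenvector, then $\ell_0(f_0^2)=0$ and $\kappa=\ell_0(f_0f_1)\ne0$. Define $m_j$ as before with $\beta=\lambda$. Now
\[
\begin{split}
G(\ell_0,f_0,f_1)&=\kappa m_0,\\
G(\ell_0,f_1,f_1)&=\ell_0(f_1^2)\,m_0+\kappa(b+c)\,m_1,\\
G(\ell_1,f_0,f_1)&=\ell_1(f_0f_1)\,m_0+\bigl(\kappa a+\ell_1(f_0^2)c\bigr)m_1.
\end{split}
\]
As $b/c$ is known, the first two equations give $m_0$, $bm_1$ and $cm_1$, and the third gives $am_1$. This proves (b) for known $Q$.

\medskip
{\em Finally, let $|S|\le4$ and let the competitor use a matrix $Q'$.} The data include the transition matrix $A=\int P_{rD(x)}\,\mu(dr)$ from the root to a leaf $x$. The function $\beta\mapsto\int e^{-r\beta D(x)}\mu(dr)$ is strictly decreasing, so $A$ has the same generalized eigenspaces as $Q$. Since $N^3=0$, the nilpotent part of $A$ is $c_1N+c_2N^2$ for some $c_1>0$ and $c_2$. Thus $A$ is not diagonalizable. Also, all its entries are positive.

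It follows that $Q'$ is defective and irreducible, so the same description applies to $Q'$. Hence $Q$ and $Q'$ have the same generalized eigenspaces and the same $\pi$, and
\[
c_1N+c_2N^2=c_1'N'+c_2'(N')^2,\qquad c_1'>0.
\]
Squaring shows that $(N')^2$ is a multiple of $N^2$. After multiplying $Q'$ by a positive constant and dividing $t'$ by it, we therefore have $N'=N+c_3N^2$ for some $c_3$.

Consequently $Q'$ has the same eigenvectors as $Q$, the matrix $N'$ has the same range as $N$, and $f_0,f_1$ is a Jordan chain for $Q'$. The same functions $h_s,k_s$ satisfy \eqref{eq:outgroup} with $\lambda'$ in place of $\lambda$, and in the rank one case $N'=N$. All the identities used for (b) thus hold for $Q'$ with the same test functions. Only the eigenvalues change, and they enter only through the factors that we eliminated. The two models give the same ratios, and the proof is complete.

\bigskip\noindent
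{\bf Remark.} The scale factors need not be random. Let $Q$ be known and as in either part of Theorem~\ref{thm:clock}, and let the root states be independent, uniform and observed. Let the characters have any fixed rates $r_1,r_2,\dots$ such that the fraction lying in some compact subinterval of $(0,\infty)$ has a positive lower limit.

We recovered the relative edge-lengths as rational functions of finitely many ratios $\theta$. Each satisfies $\bE[J\mid r]=\theta\,\bE[K\mid r]$ for all $r$, where $J$ and $K$ are known functions of the root and leaf states, and $\bE[K\mid r]$ is continuous and positive for $r>0$. With $n$ characters,
\[
\frac{\sum_iJ_i}{\sum_iK_i}-\theta=\frac{\sum_i(J_i-\theta K_i)}{\sum_iK_i}.
\]
The numerator on the right is a sum of independent, bounded, centered variables, and the denominator almost surely grows linearly. So the estimator is strongly consistent, with error of order $n^{-1/2}$ in probability, although there is an unknown parameter for every site.

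\bigskip\noindent
{\bf Remark.} The conclusion is also stable. Let $Q$ be as in either part of Theorem~\ref{thm:clock}, and normalize edge-lengths to sum to $1$. There is a constant $C$, depending only on $Q,T,t,\mu$, with the following property. If $(t,\mu)$ and $(t',\mu')$ give the same data under a rate matrix $\tilde Q$, then $\|t-t'\|\le C\|\tilde Q-Q\|$.

To see this, note that $(\tilde Q-Q)\one=0$, so
\[
e^{u\tilde Q}-P_u=\int_0^ue^{\xi\tilde Q}(\tilde Q-Q)(P_{u-\xi}-\one\pi)\,d\xi.
\]
The last factor decays exponentially, so the left side is $O(\|\tilde Q-Q\|)$ uniformly in $u$. The data of the two pairs under $Q$ therefore differ by $O(\|\tilde Q-Q\|)$, uniformly in $t'$ and $\mu'$. Our recovery formulas are rational, with denominators that do not vanish at the data of $(t,\mu)$, and so are Lipschitz nearby. This gives the bound for $\tilde Q$ near $Q$. For other $\tilde Q$ it holds because $t$ and $t'$ are bounded.

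\section{The counterexample}\label{sec:counter}

With more states, a Jordan block need not suffice under a clock.

\begin{theorem}\label{thm:counter}
There is an irreducible defective rate matrix on $30$ states, with real eigenvalues, that has the following property on the Evans--Warnow tree. For all but finitely many $\sigma>0$, every gamma distribution $\mu$ and every $\tau$ close enough to $\sigma$, there is a scale distribution $\mu'$ such that $(\tau,\mu')$ and $(\sigma,\mu)$ give the same data.
\end{theorem}

We first choose a basis, then define $Q$, and then check \eqref{eq:ray}. Let $S=\{1,\dots,30\}$ and $S_0=\{1,\dots,5\}$, and put
\[
f_0=(1,2,-3,0,0,0,\dots,0),\qquad f_1=(0,0,1,1,-2,0,\dots,0).
\]
The functions $\one,f_0,f_1,f_0^2,f_0f_1,f_1^2$ are linearly independent. Indeed, three of the six values of $(f_0,f_1)$ lie on the vertical axis, and the other three are off it and not collinear, so no conic contains them all. Let $\ell_0(u)=u(4)-u(6)$, and note that
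\begin{equation}\label{eq:disjoint}
\ell_0(f_0u)=0\quad\text{for every function }u.
\end{equation}

Let $H$ be the $28$-dimensional space of functions $u$ with sum zero and $\ell_0(u)=0$. We will choose $g_1,\dots,g_{27}$ that complete $f_0$ to a basis of $H$. Together with $\one$ and $f_1$ these form a basis of $\bR^S$, in which the coefficient of $f_1$ is given by $\ell_0$. Let $\ell_1$ and $g_m^*$ give the coefficients of $f_0$ and $g_m$.

Put $B_0=\{f_0,f_1\}$ and $B_m=\{g_m\}$ for $m\ge1$. For $0\le i\le j\le27$, list the products $fg$ with $f\in B_i$ and $g\in B_j$, one for each unordered pair, as $u_1,\dots,u_k$. Thus $k\le3$. We require, for all $i$ and $j$, that
\begin{equation}\label{eq:rank}
\text{the matrix }\bigl(g_m(s)\,g_m^*(u_n)\bigr)\text{ has rank }5k,
\end{equation}
where the rows are indexed by $m\in\{1,\dots,27\}\setminus\{i,j\}$ and the columns by $(s,n)\in S_0\times\{1,\dots,k\}$. This implies that the $u_n$ are linearly independent.

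The entries in \eqref{eq:rank} are rational functions of $(g_1,\dots,g_{27})\in H^{27}$. A generic choice thus satisfies all the requirements, provided each can be satisfied separately. So fix $i,j$, and write $\one_s$ for the indicator of $s$. If $i=0<j$, take $g_j=f_1+\one_6-\one_7$. If $i>0$, take $g_i=\one_7-\one_8$, and if also $j>i$, take $g_j=\one_7-\one_9$. In every case, including $i=j=0$, the functions $\one,f_0,f_1$, those just chosen, and $u_1,\dots,u_k$ are linearly independent.

Let $\bar u_n$ be the projection of $u_n$ onto $H$ along the span of $\one$ and $f_1$. Restriction from $H$ to $S_0$ is onto, with fibres of dimension $23$. We can therefore choose in turn functions $g_{s,n}\in H$, equal to $\one_s$ on $S_0$, each outside the span of the at most $20$ members of $H$ already named. Include the $g_{s,n}$ and the $k$ functions $\bar u_n-\sum_sg_{s,n}$ among the remaining $g_m$, and complete the basis. The rows belonging to the $g_{s,n}$ then form an identity matrix, so \eqref{eq:rank} holds.

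Fix a basis satisfying all the requirements, and define
\[
Q\one=0,\quad Qf_0=-\lambda_0f_0,\quad Qf_1=-\lambda_0f_1+\varepsilon f_0,\quad Qg_m=-\lambda_mg_m.
\]
Here $\varepsilon>0$ is small, and $\lambda_0,\dots,\lambda_{27}$ are close to $1$ and linearly independent over the rationals. The off-diagonal entries of $Q$ are close to $1/30$, so $Q$ is an irreducible defective rate matrix. Rename $\varepsilon f_0$ as $f_0$ and rescale $\ell_1$ accordingly. Then $Nf_1=f_0$, and \eqref{eq:disjoint} and \eqref{eq:rank} still hold.

On the clock-like cone, with coordinates $(a,b)$, the space $\cW$ is spanned by the functions
\begin{equation}\label{eq:gen}
P_a(P_bf\cdot P_bg)(s)\;P_{a+b}h(s),
\end{equation}
where $s\in S$ and $f,g,h$ are basis functions. Let their eigenvalues be $-\alpha,-\beta,-\delta$. The spectral component of $P_a$ at $-\gamma$ contributes a polynomial in $(a,b)$ times $e^{-L}$, where
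\[
L=(\gamma+\delta)a+(\alpha+\beta+\delta)b.
\]
By rational independence, $L$ determines the multisets $\{\gamma,\delta\}$ and $\{\alpha,\beta,\delta\}$.

Discard the finitely many $\sigma$ for which two different forms $L$ agree at $(\sigma,1)$. Suppose that a combination $F=\sum_Lp_L(a,b)e^{-L}$ of the functions \eqref{eq:gen} vanishes on the ray $a=\sigma b$. Then each polynomial $p_L$ vanishes on that ray. We must show that $F=0$. Write $\hat f=f+bNf$.

Consider first the part of $F$ with $h\in B_0$, $f\in B_i$ and $g\in B_j$, for fixed $i\le j$. Since $P_{a+b}h$ vanishes off $S_0$, this part equals
\[
e^{-\lambda_0(a+b)-(\lambda_i+\lambda_j)b}\sum_{s\in S_0}P_a\bigl(\Phi_s(b)+(a+b)\Psi_s(b)\bigr)(s),
\]
where $\Phi_s(b)$ and $\Psi_s(b)$ are combinations of the products $\hat f\hat g$ with constant coefficients. Their values lie in the span of $u_1,\dots,u_k$.

For $m\notin\{0,i,j\}$, take $L=(\lambda_m+\lambda_0)a+(\lambda_i+\lambda_j+\lambda_0)b$. Its two multisets share only $\lambda_0$. Any term with this exponent thus has $\delta=\lambda_0$, $\gamma=\lambda_m$ and $\{\alpha,\beta\}=\{\lambda_i,\lambda_j\}$. Hence
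\[
p_L=\sum_{s\in S_0}g_m(s)\,g_m^*\bigl(\Phi_s(b)+(a+b)\Psi_s(b)\bigr).
\]
By \eqref{eq:rank}, $\Phi_s(b)+(1+\sigma)b\Psi_s(b)=0$ for all $s$ and $b$. Setting $b=0$ and using the independence of the $u_n$ shows that all coefficients of $\Phi_s$ vanish. Then $\Psi_s=0$ too. So this part of $F$ is zero, and we delete it for all $i,j$.

The terms \eqref{eq:gen} with $f$ or $g$ constant are functions of $a+b$. They contribute only to forms $L$ that are multiples of $a+b$. No other term contributes to such a form, because $\gamma=\alpha+\beta$ forces $\alpha=0$ or $\beta=0$. These $p_L$ are polynomials in $a+b$ that vanish on the ray, so they are zero.

All remaining terms have $\alpha,\beta\ne0$ and $\delta\ne\lambda_0$. If $\lambda_0\notin\{\gamma,\delta\}$, then $p_L$ is a polynomial in $b$ alone, and so is zero. Otherwise $\gamma=\lambda_0$, and $L$ determines $\delta$ and $\{\alpha,\beta\}=\{\lambda_i,\lambda_j\}$. Then $p_L$ is a combination of the polynomials $\ell_0(\hat f\hat g)$ and $(\ell_1+a\ell_0)(\hat f\hat g)$. By \eqref{eq:disjoint}, it is a combination of $1$ and
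\[
\ell_1(\hat f\hat g)+a\,\ell_0(fg),\qquad f\in B_i,\ g\in B_j.
\]

Put $\eta=\ell_1(f_0^2)$. If $i=j=0$ and $\eta\ne0$, these polynomials lie in the span of $1$, $b$ and $\ell_0(f_1^2)a+\eta b^2$. Those three are linearly independent on the ray, so $p_L=0$. In every other case, the pairs containing $f_0$ give constants and the one remaining pair gives an affine function. Then $p_L$ lies in the span of $1$ and a fixed linear form, and it must be zero except for at most one value of $\sigma$.

Thus \eqref{eq:ray} holds for all but finitely many $\sigma$, and the perturbation of Section~\ref{sec:dichotomy} proves the theorem.

\section{Conclusions and Future Research}\label{sec:conclusion}

Whether unknown rate variation hides the edge-lengths depends on the substitution process. Under a diagonalizable matrix, lengths enter the data only through arguments of the unknown Laplace transform, and for generic lengths and gamma rates a change in the transform can absorb a small change in them. A Jordan block also places lengths outside the transform, where they can be compared directly.

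We do not suggest that natural substitution processes are exactly defective. The results may be more directly useful when the process can be designed. Sequential lineage recorders \cite{Choi22} edit a row of positions in order. If successive positions are edited at equal rates, the number of edits is a counter like the one in Section~\ref{sec:example}.

Two questions remain. Theorems~\ref{thm:clock} and~\ref{thm:counter} show that the least number of states for which an irreducible defective matrix can fail under a clock lies between $5$ and $30$, and we do not know its value. We have also not classified the matrices that identify clock-like edge-lengths when the root is unobserved. The example shows that this class is non-empty for the Evans--Warnow tree, and Theorem~\ref{thm:dichotomy}(a) shows that all its members are defective.

\end{document}
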